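# Is the Second Stage Necessary? Minimax Bias of One-Stage Spectral Estimators in Inverse Ising Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an Ising model of $N$ spins is inferred from $M<N$ samples by ridge regression, the estimates of absent couplings are biased. Meng, Obuchi and Kabashima remove this bias by pruning and refitting. We ask how much of it can be removed without refitting, by replacing the ridge resolvent with an arbitrary function of the sample correlation matrix. For teachers on forests of bounded degree, we determine the minimax relative bias of these estimators when $M=N^\gamma$. It is a staircase in $\gamma$: for $1-1/k<\gamma<1-1/(k+1)$, it equals the bias of the best polynomial of degree at most $k$ in the true correlation matrix. Combinations of $k$ ridge resolvents with complex penalties attain this value in the paramagnetic phase, and even an oracle choice of eigenvalues cannot improve on it. Let $c$ be the maximum degree and $K$ the maximum coupling strength. If $(c-1)\tanh^2K<1$, the steps decrease exponentially to zero, so one stage gives perfect recovery from a sublinear number of samples. Otherwise all steps have the same height, and in the worst case nothing improves on the raw correlations.

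## 1 Introduction

Many practical methods for the inverse Ising problem follow one recipe. They keep the eigenvectors of the sample correlation matrix, modify its eigenvalues, and read the network from the large entries of the result. Examples are mean-field inversion with a pseudocount [1], principal component methods [2], and rotationally invariant cleaning [3]. These methods are cheap and require no likelihood.

Meng, Obuchi and Kabashima [4] analyzed ridge regression, which has the same form, by the replica method. For tree-like teachers in the paramagnetic phase, they found that linear regression is unbiased on absent couplings when $M>N$. For $M<N$ a penalty is needed, and it biases all the estimates. They therefore introduced a second stage, which refits without a penalty on the couplings that survive a threshold. Other methods that use the coordinate basis are also successful. With the Lasso on tree-like paramagnets [5], or interaction screening on general sparse graphs [6], $O(\log N)$ samples suffice.

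These results do not say whether the bias is a defect of ridge regression or of the whole recipe. Our question is how small it can be made by the best modification of the eigenvalues, and hence when the second stage can be dropped.

We show that the answer is governed by polynomials in the true correlation matrix $C$. The entries of $C^k$ become accessible at $M\approx N^{1-1/k}$, and in the worst case nothing further is gained before $M\approx N^{1-1/(k+1)}$ (Theorem 1). Whether higher powers help is decided exactly by the paramagnetic condition of [4] (Theorem 2). For weak couplings the resulting sample complexity is explicit. If $|\tanh J^*_{ij}|$ ranges over $[b^x,b]$, with $x>1$ not an integer and $b$ small, then one-stage recovery has sample exponent $1-1/\lfloor x\rfloor$.

The closest earlier work is by Kong and Valiant [7,8]. They estimate spectral moments and explained variance from sublinear samples, and both the exponents $1-1/k$ and the use of polynomial approximation come from there. Their lower bounds, like that of Eldan [9], are information-theoretic and concern Gaussian data with unstructured covariance. No such bound can hold here, because our teachers are learnable from $O(\log N)$ samples. Ng's linear lower bound for rotationally invariant learners [10] concerns prediction, and Theorem 1 shows that support recovery behaves differently.

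Our lower bound instead rests on an estimate for sample eigenvectors. Related local laws and overlap estimates appear in [11–14]. We need dependent binary coordinates with $M$ polynomially smaller than $N$, and we prove the required estimate directly.

Section 2 defines the problem, and Section 3 states the resolvent estimates. Section 4 applies them to structure learning, and Section 5 discusses their scope. The main proofs are in the appendices.

## 2 Inverse Ising Problem

The teacher is the distribution on $s\in\{\pm1\}^N$ proportional to $\exp(\sum_{i<j}J^*_{ij}s_is_j)$. Put $\theta_{ij}=\tanh J^*_{ij}$ and $C=\mathbb E\,ss^T$. The $M\times N$ matrix $X$ has independent samples $s^1,\dots,s^M$ as its rows. We write
$$\hat C=X^TX/M,\qquad \alpha=M/N,\qquad \Delta=\sqrt{MN}.$$
The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ denote the operator, Frobenius and probabilistic $L^q$ norms. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $N$.

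### 2.1 Ridge and Spectral Estimators

For $z\in\mathbb C\setminus[0,\infty)$ define
$$G(z)=(XX^T-z)^{-1},\qquad P(z)=X^TG(z)X,\qquad R(z)=I-P(z)=-z(X^TX-z)^{-1}.$$
The estimator of [4] regresses $s_i$ on the other spins with penalty $\lambda N\sum_jJ_{ij}^2$. By block inversion, it equals
$$\hat J_{ij}=-R_{ij}(-\lambda N)/R_{ii}(-\lambda N).\tag{1}$$

A *spectral estimator* is a matrix $F=f(X^TX)$, where $f$ is any real function on the spectrum. No regularity is required, and $f$ may depend on the data. This class contains every statistic satisfying $F(O\hat CO^T)=OF(\hat C)O^T$ for all orthogonal $O$.

### 2.2 Problem Setup: Relative Bias in the Teacher-Student Scenario

Fix an integer $c\ge2$ and numbers $0<a\le b<1$. Let $\mathcal F$ be the class of teachers on finite forests of maximum degree at most $c$, with $a\le|\theta_{ij}|\le b$ on every edge. Put
$$\rho=b\sqrt{c-1}.$$
The paramagnetic condition of [4] reads $\rho<1$. On a forest, $C_{ij}$ is the product of $\theta$ along the path from $i$ to $j$, and is zero if there is no path.

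A *non-edge* is a pair of distinct nonadjacent spins. The *relative bias* of a matrix $F$ is
$$r(F)=\frac{\max_{\text{non-edges }lm}|F_{lm}|}{\min_{\text{edges }ij}\operatorname{sgn}(J^*_{ij})F_{ij}},$$
with $r(F)=\infty$ if the denominator is not positive. Some threshold on $|F_{ij}|$ recovers all edges, with their signs and without false positives, if and only if $r(F)<1$.

Let $\mathcal P_k$ be the space of real polynomials $p(x)=\sum_{d=1}^kp_dx^d$. Taking extrema over all teachers in $\mathcal F$, set
$$e(p)=\inf_{\text{edges}}\operatorname{sgn}(J^*_{ij})\,p(C)_{ij},\qquad \nu(p)=\sup_{\text{non-edges}}|p(C)_{lm}|,$$
$$r_k=\inf\{\nu(p)/e(p):p\in\mathcal P_k,\ e(p)>0\}.\tag{2}$$
The numbers $r_1\ge r_2\ge\cdots$ depend only on $(c,a,b)$. By flipping spins, it is enough to consider positive couplings in (2).

## 3 Resolvent Analysis

### 3.1 Correlations on Forests

The formula for $C^{-1}$ below is well known and underlies Theorem 1 of [4]. The lemma is proved in Appendix A.

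**Lemma 1.** *For a teacher in $\mathcal F$, we have $(C^{-1})_{ij}=-\theta_{ij}/(1-\theta_{ij}^2)$ for $i\ne j$, and $\|C^{-1}\|\le(1+\rho)^2/(1-b^2)$. If $\rho<1$, then $\|C\|\le(1-b^2)/(1-\rho)^2$. For all $q\ge2$, complex vectors $v$ and complex matrices $B$,*
$$\|v^Ts\|_q\le\kappa_q|v|,\qquad \|s^TBs-\operatorname{tr}BC\|_q\le\kappa_q\|B\|_F,\tag{3}$$
*where $\kappa_q$ depends only on $q$, $b$ and an upper bound for $\|C\|$.*

### 3.2 Estimating Polynomials with Complex Penalties

We will show that $R(z)$ is entrywise within about $N^{-1/2}$ of $(I+\tau C)^{-1}$, where $\tau=\operatorname{tr}G(z)$. A positive penalty gives $\tau$ of order $\alpha$. A complex penalty near $\lambda=-1$ makes $\tau$ almost as large as $\sqrt\alpha$. The term $\tau^kC^k$ is then visible once $N\alpha^k$ is large.

Given $p\in\mathcal P_k$, put $z_m=N+\mathrm i\,m\Delta\log N$ and $\tau_m=\operatorname{tr}G(z_m)$ for $m=1,\dots,k$. Define
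$$F^p=-\operatorname{Re}\sum_{m=1}^ky_mP(z_m),\qquad\text{where}\quad\sum_{m=1}^ky_m(-\tau_m)^d=p_d\quad(1\le d\le k).\tag{4}$$
If the linear system is singular, set $F^p=0$. This is a spectral estimator computed from the data alone.

**Proposition 1.** *Suppose that (3) holds with constants independent of $N$, and that $N^\gamma\le M\le N$ for some $\gamma>0$. For every $\varepsilon>0$, w.o.p.,*
$$\max_{i,j}|F^p_{ij}-p(C)_{ij}|=O\Big(\frac1{\log N}+\frac{N^\varepsilon}{\sqrt{N\alpha^k}}\Big).$$

Appendix B contains the proof.

### 3.3 Information Carried by the Sample Eigenvectors

Fix a teacher $T_0\in\mathcal F$ with $L$ spins and correlation matrix $C_0$. The associated *block teacher* consists of $n=\lfloor N/L\rfloor$ disjoint copies of $T_0$ and $N-nL$ isolated spins. For an $L\times L$ matrix $A_0$, let $A$ be the block diagonal matrix equal to $A_0$ on each copy and zero elsewhere.

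**Proposition 2.** *Let $M=\lfloor N^\gamma\rfloor$ with $0<\gamma<1$. For the block teacher, w.o.p.,*
$$\|XX^T-NI\|\le\Delta\log N.\tag{5}$$
*Let $u_1,\dots,u_M$ be orthonormal eigenvectors of $X^TX$ for its $M$ largest eigenvalues. Suppose that $A_0$ is real symmetric and $\operatorname{tr}A_0C_0^d=0$ for $1\le d\le k$. For every $\varepsilon>0$, with probability tending to one,*
$$\sum_{l=1}^M(u_l^TAu_l)^2\le N^\varepsilon\big(M\alpha^k+\sqrt\alpha\big).\tag{6}$$

The proof occupies Appendices C and D. For $\gamma<1-1/(k+1)$ and small $\varepsilon$, the right side of (6) tends to zero. No reweighting of the eigenvectors can then produce an appreciable average component outside the span of $C_0,\dots,C_0^k$.

## 4 Structure Learning with One-Stage Estimators

Our main result identifies the minimax relative bias.

**Theorem 1.** *Let $k\ge1$ and $0<\gamma<1$.*

*(i) Let $\gamma>1-1/k$ and $r>r_k$. There is a spectral estimator $F$ such that, for $N^\gamma\le M\le N$,*
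$$\operatorname{sgn}(J^*_{ij})F_{ij}>1\ \text{ on all edges},\qquad |F_{lm}|<r\ \text{ on all non-edges},$$
*with probability tending to one uniformly over the $N$-spin teachers in $\mathcal F$.*

*(ii) Let $\gamma<1-1/(k+1)$, $M=\lfloor N^\gamma\rfloor$ and $0<r<r_k$. There is a sequence of teachers in $\mathcal F$ for which, with probability tending to one, $r(f(X^TX))>r$ for all functions $f$ simultaneously.*

Thus the minimax relative bias is $r_k$ throughout $1-1/k<\gamma<1-1/(k+1)$. Part (ii) applies even if $f$ is chosen with knowledge of the teacher. The heights of the steps are as follows.

**Theorem 2.** *We have $r_1=b^2/a$. Moreover:*

*(i) If $\rho\ge1$, then $r_k=r_1$ for every $k$.*

*(ii) If $\rho<1$, put $\epsilon_k=2(1+\rho)\rho^{k+1}/(1-b^2)$. Then $r_k\le\epsilon_k/(a-\epsilon_k)$ whenever $\epsilon_k<a$.*

*(iii) Always $r_k\ge(b/(1+b))^k$. If $b\le1/2$, then also $r_k\ge\kappa\, b^{k+1}/a$, where $\kappa>0$ depends only on $k$.*

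These theorems are proved in Appendices E and F. In the paramagnetic phase, they show that relative bias $r$ requires and is attained at sample exponent $1-\Theta(1/\log(1/r))$ as $r\to0$. In the regime of [4], where $\alpha\in(0,1]$ is fixed and $\rho<1$, one stage makes the bias arbitrarily small.

Let $\gamma^*$ be the infimum of those $\gamma>0$ for which some thresholded spectral estimator recovers the signed network from $\lfloor N^\gamma\rfloor$ samples, with probability tending to one uniformly on $\mathcal F$. Put $r_0=\infty$.

**Corollary.**

*(a) If $r_k<1<r_{k-1}$, then $\gamma^*=1-1/k$.*

*(b) Suppose that $a<b^2$. Then $1/2\le\gamma^*<1$ if $\rho<1$, and $\gamma^*=1$ if $\rho\ge1$.*

*(c) Fix $c$ and a noninteger $x>1$, and let $a=b^x$. For all sufficiently small $b$, we have $\gamma^*=1-1/\lfloor x\rfloor$.*

*Proof.* Part (a) is Theorem 1 with $r=1$.

Theorems 1 and 2 give (b), except for the bound $\gamma^*\le1$ when $\rho\ge1$. For this, note that $C^{-1/2}s$ is isotropic and has squared length $O(N)$ by Lemma 1. If $\gamma>1$, the matrix Chernoff bound stated in Appendix C gives $\|C^{-1/2}\hat CC^{-1/2}-I\|\to0$. Hence $\|\hat C^{-1}-C^{-1}\|\to0$, and $F=-\hat C^{-1}$ succeeds.

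For (c), take $k=\lfloor x\rfloor$. As $b\to0$, Theorem 2 gives $r_k=O(b^{k+1-x})\to0$. If $k\ge2$, it also gives $r_{k-1}\ge\kappa b^{k-x}\to\infty$. Now apply (a). ∎

If $a>b^2$, as for the uniform couplings in the experiments of [4], the raw correlations already separate edges from non-edges. The question of recovery is therefore about couplings of unequal strength.

**Ridge regression stays on the first step.** For a block teacher and $\gamma<1$, equations (1) and (5) give
$$(1+\lambda)\alpha^{-1}\hat J_{ij}=\hat C_{ij}+o(1)=C_{ij}+o(1)\qquad(i\ne j),$$
uniformly in $\lambda>0$. Its worst-case relative bias is therefore at least $b^2/a-o(1)$.

**Graphs with loops.** Suppose that $c\operatorname{artanh}b<1$, and enlarge the teacher class to graphs of girth at least $g_N\to\infty$. Theorem 1 then holds with the same $r_k$. Part (ii) is inherited from forests.

For part (i), we use the result of [15] that zero-field Ising models with $\max_i\sum_j|J^*_{ij}|$ bounded by a constant less than one satisfy dimension-free sub-Gaussian and Hanson–Wright inequalities. These imply (3). By Dobrushin's comparison theorem, $\sum_{j:\operatorname{dist}(i,j)>h}|C_{ij}|$ decays exponentially in $h$. The same theorem shows that correlations near $i$ are within $o(1)$ of those of the tree induced on the ball of radius $\lfloor g_N/2\rfloor-1$ about $i$. Each $p(C)_{ij}$ is thus within $o(1)$ of its value on that tree, or of zero if $j$ lies outside it. Proposition 1 now applies as before.

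## 5 Summary and Discussion

The bias observed in [4] can be removed without a second stage in the paramagnetic phase. The price is a polynomial number of samples, whose exponent increases in steps as the couplings become more unequal. At and beyond the paramagnetic boundary, no exponent below one improves the worst-case bias of the raw correlations. Since unrestricted methods need only logarithmically many samples, these bounds measure the gain from using the coordinate basis before the final threshold.

The lower bound is a minimax statement about signed recovery with a common threshold, and it is realized by teachers with bounded components. We have not determined the behavior at the jump points $\gamma=1-1/k$, or the recovery exponent when some $r_k$ equals one. It would also be interesting to find the corresponding bounds for nodewise estimators with nonquadratic losses, such as $\ell_2$-regularized pseudolikelihood.

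## Appendices

### Appendix A: Proof of Lemma 1

Root every component at a vertex of degree at most one, so that each vertex has at most $c-1$ children. Order the vertices with parents first. For a vertex $v$ with parent $v'$, put
$$\xi_v=(s_v-\theta_{vv'}s_{v'})/\sqrt{1-\theta_{vv'}^2},$$
and put $\xi_v=s_v$ at roots. The $\xi_v$ are martingale differences with conditional variance one, bounded in terms of $b$.

Write $\xi=\Lambda(I-\Theta)s$, where $\Lambda$ is diagonal and the nonzero entries of $\Theta$ are $\Theta_{vv'}=\theta_{vv'}$. Then
$$C^{-1}=(I-\Theta)^T\Lambda^2(I-\Theta).$$
The matrix $\Theta^T\Theta$ is diagonal with entries at most $\rho^2$. This gives both claims about $C^{-1}$.

Next embed a component in the infinite $c$-regular tree, and orient that tree toward one end. Its parent operator $\Theta_\infty$, with weights $b$, has norm $\rho$. For $\rho<1$, summing over common ancestors gives
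$$\big[(1-b^2)(I-\Theta_\infty)^{-1}(I-\Theta_\infty^T)^{-1}\big]_{ij}=b^{\operatorname{dist}(i,j)}\ge|C_{ij}|.$$
The bound on $\|C\|$ follows.

For martingale differences $d_j$, the inequalities of Burkholder and Minkowski give
$$\Big\|\sum_jd_j\Big\|_q^2=O\Big(\sum_j\|d_j\|_q^2\Big),\tag{7}$$
with a constant depending only on $q$. Hence $\|v^T\xi\|_q=O(|v|)$. Apply (7) again to
$$\xi^TB\xi-\operatorname{tr}B=\sum_v\Big[B_{vv}(\xi_v^2-1)+\xi_v\sum_{u<v}(B_{uv}+B_{vu})\xi_u\Big].$$
Its $L^q$ norm is $O(\|B\|_F)$. Since $s=\Gamma\xi$ with $\Gamma\Gamma^T=C$, we obtain (3). ∎

### Appendix B: Proof of Proposition 1

A superscript $(\mu)$ means that sample $\mu$ is removed. The Schur complement and Sherman–Morrison formulas give
$$\frac1{G_{\mu\mu}}=N-z-(s^\mu)^TP^{(\mu)}s^\mu,\tag{8}$$
$$P-P^{(\mu)}=G_{\mu\mu}R^{(\mu)}s^\mu(s^\mu)^TR^{(\mu)},\qquad P=\sum_\mu G_{\mu\mu}s^\mu(s^\mu)^TR^{(\mu)}.\tag{9}$$

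Let $z=z_m$. For $\sigma\ge0$ we have $\sigma/|\sigma-z|\le|z|/\operatorname{Im}z$. Therefore
$$\|G\|\le1/\Delta,\qquad\|P\|\le2/\sqrt\alpha,\qquad\|P\|_F\le2\sqrt N,\qquad\|X^TG\|^2\le\|P\|\|G\|\le2/M.$$
These bounds persist when samples are removed. Also, (3) implies $\|C\|=O(1)$.

**Fluctuations.** Let $u,v$ be deterministic unit vectors. By (3), the length $|Xv|$ has $L^q$ norm $O(\sqrt M)$. Thus $|R^{(\mu)}v|$ has bounded moments. By independence and (3), so does $(s^\mu)^TR^{(\mu)}v$. Now (9) gives
$$\|u^T(R-R^{(\mu)})v\|_q=O(1/\Delta).\tag{10}$$
Expose the samples one at a time and apply (7). This yields
$$\|u^T(R-\mathbb ER)v\|_q=O(\sqrt M/\Delta)=O(N^{-1/2}).\tag{11}$$

Removing a further sample changes $P^{(\mu)}$ by a rank-one matrix of norm at most $4/\sqrt\alpha$. The same martingale argument shows that $\operatorname{tr}CP^{(\mu)}$ fluctuates by $O(\sqrt N)$ in $L^q$. Define
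$$D=N-z-\mathbb E\operatorname{tr}CP^{(1)}=-\mathrm i\,m\Delta\log N+O(\Delta),\qquad\tau=M/D.$$
By (3) and (8), $\|1/G_{\mu\mu}-D\|_q=O(\sqrt N)$. Consequently,
$$\|G_{\mu\mu}-1/D\|_q=O(\sqrt N/\Delta^2),\qquad\|\tau_m-\tau\|_q=O(N^{-1/2}).\tag{12}$$

**Mean.** Insert (12) in the second identity of (9), and then use (10):
$$u^T(\mathbb EP)v=\tau\,u^TC(\mathbb ER^{(1)})v+O(N^{-1/2})=\tau\,u^TC(\mathbb ER)v+O(N^{-1/2}).$$
Thus $\|I-(I+\tau C)\mathbb ER\|=O(N^{-1/2})$, where $\tau\to0$. Combine this with (11) and (12) for large $q$. For any $0<\varepsilon'<\gamma/2$, we obtain w.o.p.
$$\max_{i,j}\big|R_{ij}(z_m)-[(I+\tau_mC)^{-1}]_{ij}\big|\le N^{\varepsilon'-1/2},\qquad\tau_m=\frac{\mathrm i\delta}{m}(1+o(1)),$$
where $\delta=\sqrt\alpha/\log N$.

**Extraction of the polynomial.** Divide the $d$th equation in (4) by $\delta^d$. The coefficient matrix converges to an invertible Vandermonde matrix, so $y_m=O(\delta^{-k})$. The Neumann series gives
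$$\sum_my_m\big[(I+\tau_mC)^{-1}-I\big]=p(C)+O(\delta)$$
in operator norm. The total entrywise error is $O(\delta+\delta^{-k}N^{\varepsilon'-1/2})$. Taking $\varepsilon'<\varepsilon$ proves the claim. ∎

### Appendix C: Resolvent Entries Near the Real Axis

We use the following matrix Chernoff bound [16]. Suppose that independent positive semidefinite $d\times d$ matrices have norms at most $B$, and that their sum has mean $mI$. For $0<t\le1$, the sum differs from its mean by more than $tm$ in norm with probability at most $2d\exp(-t^2m/(3B))$.

For a block teacher, $XX^T$ is a sum of independent block contributions of norm at most $LM$, and its mean is $NI$. Taking $t=\sqrt\alpha\log N$ proves (5).

**Lemma 2.** *Consider a block teacher with $M=N^{\gamma+o(1)}$, where $0<\gamma<1$. Let $0<\varepsilon<\gamma/4$ and $\eta=N^{4\varepsilon}/\sqrt\alpha$. Then w.o.p.*
$$|G_{\mu\nu}(z)|\le\log^4N/\Delta\qquad\text{for all }\mu,\nu\text{ and all }z\text{ with }\operatorname{Im}z\ge\eta.$$

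*Proof.* We first bound the eigenvalue density, following an idea of Erdős, Schlein and Yau [17]. Work on the event (5). The eigenvalues $\sigma_l$ of $XX^T$, and those of its principal submatrices, lie in $[N/2,2N]$. On
$$\Omega=\{z:N/2\le\operatorname{Re}z\le2N,\ \eta\le\operatorname{Im}z\le\Delta\}$$
define
$$g_\mu=\Delta G_{\mu\mu},\qquad g=\frac1M\sum_\mu g_\mu,\qquad H=\frac{N-z-\operatorname{tr}CP}{\Delta}.$$
The rank-one matrix $P-P^{(\mu)}$ has norm at most $4N/\eta=4N^{-4\varepsilon}\Delta$. Moreover,
$$\|P\|_F^2\le4N^2\operatorname{Im}(\operatorname{tr}G)/\eta=4N^{-4\varepsilon}\Delta^2\operatorname{Im}g.$$

Since $\|C\|\le L$, the bounds (3) hold. Applying them on a polynomially fine net of $\Omega$ gives, w.o.p. and for all $\mu$ and $z\in\Omega$,
$$\big|(s^\mu)^TP^{(\mu)}s^\mu-\operatorname{tr}CP^{(\mu)}\big|\le N^{\varepsilon/2}\|P^{(\mu)}\|_F+1.$$
Hence (8) implies
$$|1/g_\mu-H|\le N^{-\varepsilon}\big(1+\sqrt{\operatorname{Im}g}\big).\tag{13}$$

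Let $\lambda_0>0$ be the least eigenvalue of $C$, which does not depend on $N$. Since $\operatorname{Im}P$ is positive semidefinite,
$$-\operatorname{Im}H\ge\lambda_0\operatorname{tr}(\operatorname{Im}P)/\Delta\ge\tfrac12\lambda_0\operatorname{Im}g.$$
If $\operatorname{Im}g$ exceeded a sufficiently large constant, (13) would force $|g_\mu|\le1$ for every $\mu$, a contradiction. So $\operatorname{Im}g=O(1)$ on $\Omega$. Every interval of length $\eta$ therefore contains $O(\eta M/\Delta)$ eigenvalues. Summing $|\sigma_l-z|^{-1}$ over such intervals gives $|g|=O(\log N)$.

We claim that $\max_\mu|g_\mu|<\log^2N$ on $\Omega$. At $\operatorname{Im}z=\Delta$ this maximum is at most one. If the claim failed, continuity would give $z$ and $\nu$ with $|g_\nu|=\log^2N$. By (13), $g_\nu/g_\mu=1+o(1)$ uniformly in $\mu$. Then $|g|=(1+o(1))\log^2N$, contradicting the previous bound.

It follows that the spectral measure of $XX^T$ at each coordinate vector gives mass $O(\eta\log^2N/\Delta)$ to every interval of length $\eta$. Writing $v_l$ for the eigenvectors, we obtain for every $\operatorname{Im}z\ge\eta$
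$$\sum_l\frac{v_l(\mu)^2}{|\sigma_l-z|}=O(\log^3N/\Delta).$$
The Cauchy–Schwarz inequality finishes the proof. ∎

### Appendix D: Proof of Proposition 2

It remains to prove (6). Take $\varepsilon$ and $\eta$ as in Lemma 2. Let $z=E+\mathrm i\eta$ with $E\in[N/2,2N]$. As in [18], we bound eigenvector overlaps by a trace with two resolvents:
$$\Phi(z)=\operatorname{tr}(A\operatorname{Im}P\,A\operatorname{Im}P)=\sum_{l,m}w_lw_m(u_l^TAu_m)^2,\qquad w_l=\frac{\sigma_l\eta}{|\sigma_l-z|^2}\ge0.$$
On the event (5), the spectrum of $XX^T$ is covered by at most $M$ deterministic intervals $[E-\eta,E+\eta]$. For $\sigma_l$ in such an interval, $w_l\ge N/(4\eta)$. Thus
$$\sum_l(u_l^TAu_l)^2\le\frac{16\eta^2}{N^2}\sum_E\Phi(E+\mathrm i\eta).\tag{14}$$

**Reduction to two copies.** Let $U$ consist of the $2L$ columns of $X$ that belong to the first two copies. Put
$$G_0=(XX^T-UU^T-z)^{-1},\qquad S=U^TG_0U,\qquad W=U^TGU=S(I+S)^{-1}.$$
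Let $A_1=A_0\oplus0$, $A_2=0\oplus A_0$ and $\Sigma=C_0\oplus C_0$. Exchangeability of the copies gives
$$\mathbb E\Phi=n\,\mathbb E\operatorname{tr}\big[(A_1\operatorname{Im}W)^2\big]+n(n-1)\,\mathbb E\operatorname{tr}(A_1\operatorname{Im}W\,A_2\operatorname{Im}W).\tag{15}$$

All these matrices are deterministically bounded by powers of $N$, so events of superpolynomially small probability may be ignored. Set $\omega=\sqrt\alpha\log^4N$. By Lemma 2 for the remaining spins, we may condition on $G_0$ and assume that its entries are $O(\omega/M)$. The matrix $U$ is independent of $G_0$.

Consider a product of $d$ entries of $S$ or $\bar S$. Expand its expectation by the moment-cumulant formula for the $2d$ entries of $U$. A partition $\pi$ contributes only if it has no singletons and the sample indices are constant on each part. Its contribution is therefore
$$O\big(M^{|\pi|}(\omega/M)^d\big),\qquad|\pi|\le d.\tag{16}$$
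In particular, $\|S\|$ has $L^q$ norm $O(\omega)$ for every $q$. Hence $\|S\|\le1/2$ w.o.p., and the first term of (15) is $O(N\omega^2)$.

Expand $W$ in powers of $S$. Up to an error $O(\omega^{2k+2})$, the last expectation in (15) is a fixed linear combination of terms
$$\mathbb E\operatorname{tr}\prod_{t=1}^d\big(B_tU^TG_tU\big),\qquad2\le d\le2k+1.$$
Here each $G_t$ is $G_0$ or $\bar G_0$. One $B_t$ equals $A_1$, one equals $A_2$, and the others equal $I$.

**Pairings contribute zero.** The covariance of $U_{\mu i}$ and $U_{\nu j}$ is $\delta_{\mu\nu}\Sigma_{ij}$. For a pairing, the sums over sample indices and spin indices therefore factorize. The spin sum is a product of traces, in each of which the $B_t$ alternate with $\Sigma$.

If $A_1$ and $A_2$ occur in the same trace, that trace vanishes because $\Sigma$ is block diagonal. Otherwise the product contains
$$\operatorname{tr}(A_0C_0^m)\operatorname{tr}(A_0C_0^{m'}),\qquad m,m'\ge1,\quad m+m'\le2k+1.$$
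One of $m,m'$ is at most $k$, so this factor vanishes by hypothesis.

**Other partitions are small.** They have $|\pi|\le d-1$. For $d\ge3$, (16) bounds their contribution by $O(\omega^3/M)$. For $d=2$, the only such partition has a single part. Its cumulant involves two spins from each of two independent copies, so it is zero.

We have proved
$$\mathbb E\Phi=O\big(N\omega^2+N^2\omega^{2k+2}+N^2\omega^3/M\big).$$
Since $\eta^2=N^{8\varepsilon}/\alpha$, the right side of (14) has expectation at most $N^{9\varepsilon}(M\alpha^k+\sqrt\alpha)$ for large $N$. Markov's inequality gives (6), because $\varepsilon$ is arbitrarily small. ∎

### Appendix E: Proof of Theorem 2

Take all couplings positive. For $p(x)=x$ we have $e(p)=a$ and $\nu(p)=b^2$, so $r_1=b^2/a$.

**(i)** Take the path $0,1,2$, and attach at $0$ a complete $(c-1)$-ary tree of depth $h$ rooted at $0$. Give every edge the value $b$, and put $\mu_m=(C^m)_{00}$. Then $\mu_0=\mu_1=1$, while
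$$\mu_2\ge\sum_{\ell=0}^h\rho^{2\ell}\to\infty\qquad(h\to\infty).$$
Moments of a positive definite matrix are log-convex, so $\mu_m/\mu_{m-1}\ge\mu_2$ for $m\ge2$.

For $i\in\{0,1,2\}$, column $i$ of $C$ is entrywise at most $b^{-2}$ times column $0$. Hence $(C^m)_{ij}=O(\mu_m)$ for $i,j$ on the path. Off the path, column $i$ equals $b^i$ times column $0$. Using this at both ends of $C^m$ gives
$$(C^m)_{ij}=b^{i+j}\mu_m+O(\mu_{m-1}).$$
If $p$ has degree $d\ge2$, then $p(C)_{02}=p_d\mu_d(b^2+o(1))$, so $\nu(p)=\infty$. Only linear polynomials can give a finite ratio in (2).

**(ii)** By Lemma 1, every eigenvalue of $C$ can be written as
$$x=\frac{1-b^2}{(1-\rho^2)^2}\,(1+\rho^2-2\rho\cos\phi).$$
The Poisson kernel expansion gives
$$\frac1x=\frac{1-\rho^2}{1-b^2}\Big(1+2\sum_{m\ge1}\rho^m\cos m\phi\Big).$$
Truncation at $m=k$ is a polynomial of degree $k$ in $x$, with error at most $\epsilon_k$. Change its sign and discard its constant term. The formula for $C^{-1}$ shows that the resulting $p$ has $e(p)\ge a-\epsilon_k$ and $\nu(p)\le\epsilon_k$.

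**(iii)** Consider the infinite chain with $C_{ij}=b^{|i-j|}$. By monotone convergence, entries of its powers are limits of those on finite paths. For $\ell\ge0$, Fourier inversion and the residue theorem give $(C^m)_{0\ell}=b^\ell Q_m(\ell)$, where
$$Q_m(\ell)=\operatorname*{Res}_{u=1}\frac{(1-b^2)^m\,u^{\ell+m-1}}{(u-1)^m(1-b^2u)^m}.$$
This is a polynomial in $\ell$ of degree exactly $m-1$, with coefficients continuous in $b\in[0,1)$. For $Q=\sum_mp_mQ_m$ we have
$$e(p)\le bQ(1),\qquad|Q(\ell)|\le\nu(p)b^{-\ell}\quad(\ell\ge2).\tag{17}$$
In particular, $\nu(p)>0$ for every nonzero $p\in\mathcal P_k$. The $k$th finite difference of $Q$ vanishes, so
$$e(p)\le b\sum_{j=1}^k\binom kj|Q(1+j)|\le(1+1/b)^k\,\nu(p).$$
This proves the first bound.

The matrix $(Q_m(\ell))_{1\le m\le k,\ 2\le\ell\le k+1}$ has a uniformly bounded inverse for $b\in[0,1/2]$. Thus (17) gives $\max_m|p_m|=O(\nu(p)b^{-k-1})$. A single edge with $\theta=a$ then yields
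$$e(p)\le\tfrac12\big(p(1+a)-p(1-a)\big)=O\big(a\,\nu(p)\,b^{-k-1}\big),$$
with constants depending only on $k$. This proves the second bound. ∎

### Appendix F: Proof of Theorem 1

**(i)** Choose $p\in\mathcal P_k$ with $\nu(p)<r\,e(p)$, and rescale it so that $e(p)>1$ and $\nu(p)<r$. If $\rho<1$, Lemma 1 and Proposition 1 show that $F^p-p(C)\to0$ entrywise, uniformly on $\mathcal F$. If $\rho\ge1$, Theorem 2 lets us take $p$ linear. We then use $F=p(\hat C)$ and Hoeffding's inequality.

**(ii)** Fix $r'\in(r,r_k)$. Every nonzero $p\in\mathcal P_k$ satisfies $\nu(p)>r'e(p)$. This follows from (2) if $e(p)>0$, and from $\nu(p)>0$ otherwise. The inequality is witnessed by one edge and one non-edge in finite forests with positive couplings. The same witnesses work for all nearby polynomials.

Cover the unit sphere of $\mathcal P_k$ by finitely many such neighborhoods, and let $T_0$ be the disjoint union of their witnesses. Then
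$$\max_{\text{non-edges}}|p(C_0)_{lm}|>r'\min_{\text{edges}}p(C_0)_{ij}\qquad\text{for all nonzero }p\in\mathcal P_k.\tag{18}$$

Take the block teacher built from $T_0$. Within the symmetric matrices, choose an orthonormal basis of the orthogonal complement of $\operatorname{span}(C_0,\dots,C_0^k)$. Apply Proposition 2 to each basis element. With probability tending to one, (5) holds and all the sums in (6) are $o(1)$. The rest of the argument is deterministic on this event.

Suppose that $F=f(X^TX)$ has $r(F)\le r$. Subtract $f(0)I$, which leaves off-diagonal entries unchanged, and rescale. We may then assume that $F=\sum_{l\le M}f_lu_lu_l^T$, that its edge entries are at least one, and that its non-edge entries have modulus at most $r$.

Let $\Pi=X^T(XX^T)^{-1}X$, and let $\mathbf e_i$ denote the coordinate vectors. By (5), $|\Pi\mathbf e_i|^2\le2\alpha$. Since $F=\Pi F$, we have $F_{ij}^2\le2\alpha|F\mathbf e_j|^2$. Use this bound inside the diagonal blocks, counting isolated spins as blocks, and use $|F_{ij}|\le r$ outside them:
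$$\|F\|_F^2\le2\alpha L\|F\|_F^2+r^2N^2.$$
Hence $\|F\|_F=O(N)$.

Let $\bar F$ be the average of the $n$ diagonal $L\times L$ blocks of $F$. For each basis element $A_0$,
$$|\operatorname{tr}A_0\bar F|=\frac1n\Big|\sum_lf_l\,u_l^TAu_l\Big|\le\frac{\|F\|_F}{n}\Big(\sum_l(u_l^TAu_l)^2\Big)^{1/2}=o(1),$$
uniformly in $f$. Therefore $\bar F=p(C_0)+o(1)$ for some $p\in\mathcal P_k$.

Averaging preserves the bounds on the entries of $F$. So the edge entries of $p(C_0)$ are at least $1-o(1)$, and its non-edge entries have modulus at most $r+o(1)$. This contradicts (18) for large $N$. ∎
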